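# On the Pointwise and the Epigraphical Limit of a Sequence of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salinetti and Wets showed that pointwise convergence and Mosco convergence of closed convex functions agree on equi-lower semicontinuous sequences. We determine how the two limits are related when no such hypothesis is made. On a separable or reflexive Banach space, two distinct closed convex functions $f$ and $g$ are the pointwise limit and the Mosco limit of one sequence of closed convex functions if and only if $g\le f$ and either the affine hull of $\operatorname{dom}g$ is not the whole space or that of $\operatorname{dom}f$ has infinite codimension. On every Banach space, pointwise convergence to a closed convex $f$ forces epigraphical convergence in the norm topology exactly when $\operatorname{dom}f$ affinely spans the space; no interior point is needed. On a separable reflexive space, pointwise convergence to such an $f$, whatever its domain, yields Mosco convergence of suitable convex combinations. In finite dimension we find the least number of terms that always suffices.

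## 1. Introduction

When a convex minimization problem is approximated by a sequence of others, the limit that can be computed is usually the pointwise one. The limit that governs infima and conjugates is the limit of the epigraphs, in particular the $\tau$-limit of Mosco [1, 2]. Both may exist and be different, as happens in homogenization [3]. One therefore wants to know what the first limit says about the second.

Salinetti and Wets [4, Theorems 2 and 3] showed that, on a reflexive space, each convergence implies the other for an equi-lower semicontinuous sequence. Dolecki, Salinetti, and Wets [5] obtained a necessary and sufficient condition of this type for general functions and topologies. Such a condition concerns the whole sequence near every point, and checking it comes close to checking the convergence itself.

The criteria known to us that avoid this check rest on interior points. In $R^n$, pointwise convergence to a closed $f$ implies $\tau$-convergence if $\operatorname{int}\operatorname{dom}f\ne\varnothing$ [4, Corollary 2C]; see also [6, Theorem 7.17]. On a Banach space, pointwise bounds on an open set give locally uniform bounds [7, Theorem 2.2.22], and under these the pointwise limit agrees with the epigraphical limit for the norm topology [3, Proposition 5.12]. This is also the form used in the recent work [8, Remark 5.4 and Corollary 5.8]. The passage from epigraphical to pointwise or uniform convergence was studied by Borwein and Vanderwerff [9]. Interiority excludes sets as common as the positive cone of $L^p(0,1)$, $1\le p<\infty$.

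Our purpose is to remove equi-lower semicontinuity from the theorem of [4] and to describe exactly what remains true. For a nonempty set $D$ in a Banach space $E$, let $\operatorname{codim}D$ be the algebraic codimension of $\operatorname{span}(D-D)$; no closure is taken. Call $D$ *generating* if $\operatorname{codim}D=0$, and put $\operatorname{codim}f=\operatorname{codim}\operatorname{dom}f$. The main result, Theorem 2, says that if $E$ is separable or reflexive, then distinct closed convex functions $f$ and $g$ occur as the pointwise limit and the $\tau$-limit of one sequence of closed convex functions precisely when

$$g\le f,\qquad\text{and}\qquad \operatorname{codim}g>0\ \text{ or }\ \operatorname{codim}f=\infty. \tag{1.1}$$

This covers all the spaces considered in [4]. In an arbitrary Banach space we prove that (1.1) is necessary, and that it is sufficient when $\operatorname{codim}g>0$. The case $\operatorname{codim}g=0$, $\operatorname{codim}f=\infty$ is left open for spaces that are neither separable nor reflexive.

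It follows, in every Banach space, that a generating domain is the exact condition on $f$ under which pointwise convergence implies epigraphical convergence for the norm topology (Corollary 2A). In an infinite-dimensional reflexive space, no condition on $f$ alone gives $\tau$-convergence (Corollary 2C). In Section 4 we show that, if the space is also separable, $\tau$-convergence is always recovered by taking convex combinations. Section 5 contains consequences for conjugates and for sets.

Throughout, $E$ is a real Banach space with closed unit ball $B$, and $B_F=B\cap F$ for a subspace $F$. As in [4], a *closed* convex function is proper and lower semicontinuous, and closed convex sets are nonempty. The indicator function of $D$ is $\psi_D$, and its convex hull is $\operatorname{con}D$. We write $f_\nu\to f$ for pointwise convergence on all of $E$. The letter $\mathbf M$ denotes an infinite subset of $\mathbf N$.

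## 2. Convergence of Epigraphs and Generating Convex Sets

Let $g$ and $\{f_\nu,\nu\in\mathbf N\}$ be closed convex functions. We write $f_\nu\to^\tau g$ if

$$\text{every }x\text{ is the norm limit of a sequence with }\limsup f_\nu(x_\nu)\le g(x), \tag{2.1}$$

$$\liminf f_\mu(x_\mu)\ge g(x)\quad\text{whenever }\{x_\mu,\mu\in\mathbf M\}\text{ converges weakly to }x. \tag{2.2}$$

We write $f_\nu\to^e g$ if (2.1) holds and (2.2) holds for norm convergent sequences. This is Kuratowski convergence of the epigraphs, or $\Gamma$-convergence for the norm. It is implied by $\tau$-convergence, and the two agree in finite dimension.

Constant sequences of points show that $f_\nu\to f$ gives (2.1) with $g=f$, and that $f_\nu\to f$ together with $f_\nu\to^e g$ gives $g\le f$. Since weakly convergent sequences are bounded, (2.2) holds as soon as $g$ is the supremum of a family of continuous affine functions $\ell$ each satisfying

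$$\liminf_\nu\ \inf_{rB}\,(f_\nu-\ell)\ge0\qquad\text{for all }r>0. \tag{2.3}$$

Every closed convex function is the supremum of its continuous affine minorants. If $E$ is separable, countably many suffice, by the Lindelöf property of the complement of the epigraph.

A nonempty bounded set $A$ is *$\sigma$-convex* if $\sum\lambda_ja_j\in A$ whenever $a_j\in A$, $\lambda_j\ge0$, and $\sum_{j=1}^\infty\lambda_j=1$. Bounded closed convex sets are $\sigma$-convex. The property passes to sums, differences, and continuous linear images.

The three lemmas of this section are tools for which no novelty is claimed. Parts (i) and (ii) of the first are the open mapping argument for convex series [10]. Part (iii) says that $A$ is not null-finite in the sense of Banakh and Jabłońska [11]; results of this kind, including the case of the positive cone of $\ell^p$, are in [12, Sect. 20].

**Lemma 1.** *Suppose that $A$ and $A_1\subset A_2\subset\cdots$ are $\sigma$-convex subsets of $E$.*

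(i) *If $\operatorname{cl}(A-A)$ has an interior point, then $A-A$ is a neighborhood of $0$.*

(ii) *If $\bigcup A_m$ is generating, then some $A_m-A_m$ is a neighborhood of $0$.*

(iii) *If $A-A$ is a neighborhood of $0$ and $\|v_\mu\|\to0$, $\mu\in\mathbf M$, then there is $a\in A$ such that $a-v_\mu\in A$ for infinitely many $\mu$.*

*Proof.* (i) The convex symmetric set $\operatorname{cl}(A-A)$ contains a ball $rB$. Given $\|v\|\le r/2$, choose successively $a_j,b_j\in A$ with
$$\Big\|v-\sum_{j\le k}2^{-j}(a_j-b_j)\Big\|\le2^{-k-1}r .$$
Then $v=\sum2^{-j}a_j-\sum2^{-j}b_j\in A-A$.

(ii) We have $E=\bigcup_{k,m}k(A_m-A_m)$. Apply Baire's theorem and (i).

(iii) Choose $\mu_1<\mu_2<\cdots$ so that $v_{\mu_k}=2^{-k}(a_k-b_k)$ with $a_k,b_k\in A$, and put $a=\sum2^{-j}a_j$. Then $a-v_{\mu_k}=2^{-k}b_k+\sum_{j\ne k}2^{-j}a_j\in A$. ∎

**Lemma 2.** *Suppose that $0\in A_1\subset A_2\subset\cdots$ are $\sigma$-convex and that $Y=\operatorname{span}\bigcup A_m$ has finite codimension. Then $Y$ is closed, and some $A_m-A_m$ is a neighborhood of $0$ in $Y$.*

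*Proof.* Let $F$ be an algebraic complement of $Y$. Lemma 1(ii), applied to the sets $A_m+B_F$, gives $rB\subset A_m-A_m+2B_F$ for some $m$ and $r>0$. The projection onto $F$ along $Y$ thus maps $rB$ into $2B_F$, so its kernel $Y$ is closed. The same inclusion gives $Y\cap rB\subset A_m-A_m$. ∎

**Lemma 3.** *Suppose that $A$ is $\sigma$-convex, $0\in A$, and $Z$ is a closed subspace with $\operatorname{span}A+Z\ne E$. Then for each $\epsilon>0$ there are $x^*\in E^*$ and $v\in 2B$ such that*
$$\|x^*\|=\langle v,x^*\rangle=1,\qquad x^*=0\text{ on }Z,\qquad |x^*|\le\epsilon\text{ on }A .$$

*Proof.* Let $q:E\to E/Z$ be the quotient map. By Lemma 1(i), $W=\operatorname{cl}q(A-A)$ has empty interior, so it omits a point of norm at most $\epsilon$. Separation gives a functional of norm one on $E/Z$ that is at most $\epsilon$ on $W$. Let $x^*$ be its composition with $q$. Then $|x^*|\le\epsilon$ on $A$ because $\pm A\subset A-A$, and $v$ exists because $\|x^*\|=1$. ∎

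## 3. Pointwise Limits and $\tau$-Limits

We begin with two lemmas that produce sequences with prescribed limits. In both, $f$ and $g$ are closed convex functions with

$$0\le g\le f,\qquad 0\in\operatorname{dom}f. \tag{3.1}$$

Put
$$Q_\nu=\nu B\times[0,f(0)+\nu],\qquad A_\nu=\{x\in\nu B\mid f(x)\le f(0)+\nu\}.$$
We say that nonempty convex sets $\Lambda_\nu\subset Q_\nu$ *approximate* $g$ if

(a) every point of $\operatorname{epi}g$ is the norm limit of a sequence whose $\nu$th term lies in $\Lambda_\nu$;

(b) $g$ is the supremum of a family of continuous affine functions $\ell$ such that
$$\limsup_\nu\ \sup\{\ell(x)-\alpha\mid(x,\alpha)\in\Lambda_\nu\}\le0 .$$

The projection of $\Lambda_\nu$ on $E$ is denoted by $L_\nu$. The idea is to displace $\Lambda_\nu$ slightly, in such a way that in the limit it has no effect on the value at any fixed point.

**Lemma 4.** *Suppose that (3.1) holds, that the $\Lambda_\nu$ approximate $g$, and that there are $v_\nu\in E$ and $x^*_\nu\in E^*$ with the following properties:*

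(c) *$\|v_\nu\|\le2/\nu$, $\langle v_\nu,x^*_\nu\rangle=1$, and $|x^*_\nu|\le\nu^{-2}$ on $A_\nu\cup L_\nu$;*

(d) *if $x$ lies in infinitely many of the sets $D_\nu=\operatorname{cl}\operatorname{con}(A_\nu\cup(L_\nu+v_\nu))$, then $|\langle x,x^*_\nu\rangle|\le\nu^{-2}$ for all large $\nu$.*

*Then there are closed convex functions $f_\nu$ with $f_\nu\to f$ and $f_\nu\to^\tau g$.*

*Proof.* Define
$$C_\nu=\operatorname{cl}\operatorname{con}\big[(\operatorname{epi}f\cap Q_\nu)\cup(\Lambda_\nu+(v_\nu,0))\big],\qquad f_\nu(x)=\inf\{\alpha\mid(x,\alpha)\in C_\nu\}. \tag{3.2}$$
The set $C_\nu$ is nonempty, bounded, closed, and convex. Hence $f_\nu$ is a closed convex function, the infimum is attained when finite, and $\operatorname{dom}f_\nu\subset D_\nu$.

Since $v_\nu\to0$, (a) gives (2.1). If $\ell$ is as in (b), then $\ell\le g\le f$. So there are numbers $\delta_\nu\to0$ such that $\ell(x)-\alpha\le\delta_\nu$ on both sets in the bracket of (3.2), and hence on $C_\nu$. This gives (2.3). Thus $f_\nu\to^\tau g$.

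If $x\in\operatorname{dom}f$, then $(x,f(x))\in C_\nu$ for large $\nu$. So $\limsup f_\nu\le f$ everywhere. It remains to show that $f(x)\le\gamma$ whenever $\gamma$ is real and $f_\mu(x)\le\gamma$ for all $\mu$ in some $\mathbf M$.

For these $\mu$, choose $t_\mu\in[0,1]$, $(a_\mu,\alpha_\mu)\in\operatorname{epi}f\cap Q_\mu$, and $(u_\mu,\beta_\mu)\in\Lambda_\mu$ such that $y_\mu=(1-t_\mu)a_\mu+t_\mu(u_\mu+v_\mu)$ satisfies
$$\|y_\mu-x\|\le\frac{\mu^{-2}}{1+\|x^*_\mu\|},\qquad(1-t_\mu)\alpha_\mu+t_\mu\beta_\mu\le\gamma+\mu^{-2}.$$
By (c), $\langle y_\mu,x^*_\mu\rangle\ge t_\mu-\mu^{-2}$. By (d), $\langle y_\mu,x^*_\mu\rangle\le2\mu^{-2}$ for large $\mu$. So $t_\mu\le3\mu^{-2}$, and
$$\|x-a_\mu\|\le\mu^{-2}+3\mu^{-2}(2\mu+2)\to0 .$$
Since $\beta_\mu\ge0$, we also have $(1-t_\mu)f(a_\mu)\le\gamma+\mu^{-2}$. Lower semicontinuity of $f$ now yields $f(x)\le\gamma$. ∎

When $\operatorname{dom}g$ is generating, truncations of $\operatorname{epi}g$ leave no room for the functionals in (c). The next lemma replaces them by thinner sets.

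**Lemma 5.** *Suppose that $E$ is separable or reflexive, that (3.1) holds, and that $\operatorname{codim}f=\infty$. Then there are closed subspaces $Z_1\subset Z_2\subset\cdots$ and sets $\Lambda_\nu$ approximating $g$ such that, for every $\nu$, $L_\nu\subset Z_\nu$ and $\operatorname{span}A_\nu+Z_\nu$ has infinite codimension.*

*Proof.* We first find a closed subspace $Z$, a separable closed subspace $S$, and functionals $s^*_k\in E^*$ with the three properties below. Here
$$N_\nu=\{w\in S\mid\langle w,s^*_k\rangle=0\text{ for }k\le\nu\},\qquad U_\nu=B\cap N_\nu .$$

1. $E=Z+S$.
2. Each $\operatorname{span}A_\nu+Z$ has infinite codimension.
3. $g$ is the supremum of a family of continuous affine functions whose linear parts $x^*$ satisfy $\sup_{U_\nu}|x^*|\to0$.

If $E$ is separable, take $Z=\{0\}$ and $S=E$, and let the $s^*_k$ be the linear parts of a sequence of continuous affine functions with supremum $g$.

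Now let $E$ be reflexive. Apply Lemma 3 successively to $A_k$ and $\operatorname{span}\{e_1,\dots,e_{k-1}\}$. This gives $e_k\in2B$ and functionals $y^*_k$ of norm one with
$$\langle e_k,y^*_k\rangle=1,\qquad\langle e_j,y^*_k\rangle=0\quad(j<k),\qquad|y^*_k|\le1/k\text{ on }A_k .$$
In particular $\|y^*_j-y^*_k\|\ge1/2$ for $j<k$. Let $Z=\bigcap\ker y^*_k$, with quotient map $q$.

Suppose that $\operatorname{span}A_\nu+Z+F=E$ for some finite-dimensional $F$. By Lemma 1(ii), $q(A_\nu-A_\nu+2B_F)$ contains a ball of some radius $r>0$ about the origin of $E/Z$. Therefore
$$r/2\le r\|y^*_j-y^*_k\|\le2/j+2/k+2\|(y^*_j-y^*_k)|_F\|\qquad(\nu\le j<k).$$
This is impossible, since the restrictions $y^*_k|_F$ have a convergent subsequence. So property 2 holds.

By reflexivity, $(E/Z)^*=Z^\perp$ is the norm closed span of the $y^*_k$. It is thus separable, and so is $E/Z$. Let $S$ be the closed span of a sequence in $2B$ whose image is dense in the unit ball of $E/Z$. Lemma 1(i), applied to $q(2B_S)$, gives $q(S)=E/Z$. This is property 1.

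Since $S$ is separable and reflexive, we can choose the $s^*_k$ so that their restrictions are norm dense in $S^*$. Every $x^*\in E^*$ then satisfies
$$\sup_{U_\nu}|x^*|\le\min_{k\le\nu}\|(x^*-s^*_k)|_S\|\to0 ,$$
which gives property 3.

The rest of the proof is common to the two cases. The unit ball of the finite-dimensional space $S/N_\nu$ lies in the convex hull of the images of finitely many vectors of $2B_S$. We can therefore choose finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ of $S$, with union dense in $S$, such that

$$\text{for each }s\in S\text{ there is }s'\in F_\nu\text{ with }s'-s\in N_\nu\text{ and }\|s'\|\le2\|s\|. \tag{3.3}$$

Put
$$Z_\nu=Z+F_\nu,\qquad\Lambda_\nu=\big(\operatorname{epi}g+U_\nu\times\{0\}\big)\cap(Z_\nu\times R)\cap Q_\nu .$$
The set $\Lambda_\nu$ is convex and contains $(0,f(0))$. Property 2 gives the assertion on codimension, and property 3 gives (b).

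To verify (a), let $(x,\alpha)\in\operatorname{epi}g$ and write $x=z+s$ with $z\in Z$, $s\in S$. Take $s_\nu\in F_\nu$ converging to $s$, and let $s'_\nu$ correspond to $s-s_\nu$ as in (3.3). Then $w_\nu=s_\nu+s'_\nu-s$ lies in $N_\nu$ and tends to $0$, while $x+w_\nu\in Z_\nu$. So $(x+w_\nu,\alpha)\in\Lambda_\nu$ for large $\nu$. ∎

We now turn to the conditions that force the two limits to agree. Write
$$(\operatorname{li}f_\nu)(x)=\sup_{\delta>0}\ \liminf_\nu\ \inf_{x+\delta B}f_\nu,\qquad(\operatorname{cl}p)(x)=\sup_{\delta>0}\ \inf_{x+\delta B}p$$
for the lower epigraphical limit of a sequence and the lower semicontinuous hull of a function. Condition (2.2) for norm convergent sequences means that $\operatorname{li}f_\nu\ge g$. If $f_\nu\to^e g$, then $\operatorname{li}f_\nu=g$.

**Theorem 1.** *Suppose that $\{f_\nu,\nu\in\mathbf N\}$ are closed convex functions on a Banach space and that $D=\{x\mid\limsup f_\nu(x)<+\infty\}$ is generating. Then*
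$$\operatorname{li}f_\nu=\operatorname{cl}(\liminf f_\nu).$$

*Proof.* Let $p=\liminf f_\nu$. The inequality $\operatorname{li}f_\nu\le\operatorname{cl}p$ is immediate from the definitions. The sets

$$P_m=\{x\in mB\mid f_\nu(x)\le m\text{ for all }\nu\ge m\} \tag{3.4}$$

are bounded, closed, and convex, are nonempty for large $m$, and increase to $D$. By Lemma 1(ii) we can fix $m$ such that $P_m-P_m$ is a neighborhood of $0$.

Suppose that $(\operatorname{li}f_\nu)(x)<\gamma<+\infty$. There is a sequence $\{x_\mu,\mu\in\mathbf M\}$ converging to $x$ in norm with $f_\mu(x_\mu)\le\gamma$. Fix $t\in(0,1)$ and put $v_\mu=t^{-1}(1-t)(x_\mu-x)$. By Lemma 1(iii) there is $a_t\in P_m$ such that $a_t-v_\mu\in P_m$ for infinitely many $\mu$. The point
$$z_t=(1-t)x+ta_t=(1-t)x_\mu+t(a_t-v_\mu)$$
does not depend on $\mu$. By convexity, $f_\mu(z_t)\le(1-t)\gamma+tm$ for infinitely many $\mu$, so $p(z_t)\le(1-t)\gamma+tm$. As $t\downarrow0$ we have $z_t\to x$, because $P_m$ is bounded. Hence $(\operatorname{cl}p)(x)\le\gamma$. ∎

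**Corollary 1A.** *Suppose that $f$ and $\{f_\nu\}$ are closed convex functions, $f_\nu\to f$, and $\operatorname{dom}f$ is generating. Then $f_\nu\to^e f$. In particular, for $x\in\operatorname{dom}f$ and $\epsilon>0$ there is $\delta>0$ such that $f_\nu\ge f_\nu(x)-\epsilon$ on $x+\delta B$ for all large $\nu$.*

*Proof.* Here $D=\operatorname{dom}f$, and Theorem 1 gives $\operatorname{li}f_\nu=f$. Both assertions follow from this and pointwise convergence. ∎

Equi-lower semicontinuity for the norm topology is thus a conclusion here, not a hypothesis. The corollary applies, for instance, whenever $E$ is a Banach lattice and $\operatorname{dom}f$ contains a translate of the positive part of a ball about $0$.

**Corollary 1B.** *Suppose that $f$ and $\{f_\nu\}$ are closed convex functions, $f_\nu\to f$, and the affine hull of $\operatorname{dom}f$ is closed and contains every $\operatorname{dom}f_\nu$. Then $f_\nu\to^e f$.*

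*Proof.* After a translation, apply Corollary 1A in that affine hull. ∎

One cannot write $\tau$ for $e$ in these corollaries. On $\ell^2$, with unit vectors $e_\nu$, the functions $\langle\cdot,e_\nu\rangle$ converge pointwise to $0$ and violate (2.2) along $-e_\nu$. This also shows that [4, Corollary 2E] needs the norm topology in infinite dimension. No result of [4] is used in our proofs.

**Theorem 2.** *Suppose that $E$ is separable or reflexive and that $f$ and $g$ are closed convex functions on $E$. The following are equivalent:*

(i) *there are closed convex functions $f_\nu$ with $f_\nu\to f$ and $f_\nu\to^\tau g$;*

(ii) *there are closed convex functions $f_\nu$ with $f_\nu\to f$ and $f_\nu\to^e g$;*

(iii) *either $f=g$, or $g\le f$ and at least one of $\operatorname{codim}g>0$, $\operatorname{codim}f=\infty$ holds.*

*On an arbitrary Banach space,* (i) *implies* (ii), (ii) *implies* (iii), *and* (i) *holds whenever $g\le f$ and $\operatorname{codim}g>0$.*

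*Proof.* Clearly (i) implies (ii).

Assume (ii), so that $g\le f$. Suppose that $\operatorname{codim}g=0$ and $c=\operatorname{codim}f<\infty$; we must prove $f=g$. By Corollary 1A it suffices to show that $c=0$.

Suppose that $c\ge1$, and translate so that $0\in\operatorname{dom}f$. The sets (3.4) increase to $\operatorname{dom}f$ and eventually contain $0$. By Lemma 2, $Y=\operatorname{span}\operatorname{dom}f$ is closed, and $P_m-P_m$ is a neighborhood of $0$ in $Y$ for all large $m$. Since $\operatorname{dom}g$ spans $E$, it contains points $u_1,\dots,u_c$ whose images form a basis of $E/Y$. By (2.1), with $m$ fixed large enough, there are $u_{i\nu}\to u_i$ such that $f_\nu(u_{i\nu})\le m$ for large $\nu$.

Put $u=(u_1+\dots+u_c)/(2c)$, so that $u\notin Y$. For large $\nu$ the images of $u_{1\nu},\dots,u_{c\nu}$ also form a basis of $E/Y$. Hence there are $\lambda_{i\nu}\to1/(2c)$ with
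$$y_\nu=\sum_i\lambda_{i\nu}u_{i\nu}\in u+Y .$$
Eventually $y_\nu$ is a convex combination of $0$ and the $u_{i\nu}$, so $f_\nu(y_\nu)\le m$. The vectors $v_\nu=y_\nu-u$ lie in $Y$ and tend to $0$. Lemma 1(iii), applied in $Y$, gives $a\in P_m$ with $a-v_\nu\in P_m$ for infinitely many $\nu$. For large $\nu$ of this kind,
$$f_\nu\big(\tfrac12(u+a)\big)\le\tfrac12f_\nu(y_\nu)+\tfrac12f_\nu(a-v_\nu)\le m .$$
Thus $\frac12(u+a)\in\operatorname{dom}f\subset Y$. Since $a\in Y$, this contradicts $u\notin Y$. So (iii) holds.

Now assume (iii). If $f=g$, take the constant sequence. Otherwise translate, and subtract from both functions a continuous affine minorant of $g$. These operations respect both convergences, so we may assume (3.1). We verify the hypotheses of Lemma 4 in three cases.

In the first two cases take $\Lambda_\nu=\operatorname{epi}g\cap Q_\nu$. These sets approximate $g$. Their projections $L_\nu$ are bounded, closed, and convex, contain $A_\nu$, and increase to $\operatorname{dom}g$.

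*Case 1: $0<\operatorname{codim}g<\infty$.* By Lemma 2, $\operatorname{span}\operatorname{dom}g$ is a proper closed subspace. Choose $x^*\in E^*$ vanishing on it and $v\in2B$ with $\langle v,x^*\rangle=1$. Then $x^*_\nu=\nu x^*$ and $v_\nu=v/\nu$ satisfy (c). On $D_\nu$ we have $0\le x^*\le1/\nu$. So $x^*$ vanishes at every point lying in infinitely many $D_\nu$, which gives (d).

*Case 2: $\operatorname{codim}g=\infty$.* Given $v_1,\dots,v_{\nu-1}$, apply Lemma 3 to $L_\nu$ and $\operatorname{span}\{v_1,\dots,v_{\nu-1}\}$, with $\epsilon=\nu^{-3}$. From the resulting pair define $x^*_\nu=\nu x^*$ and $v_\nu=v/\nu$. Then (c) holds. For $k<\nu$ we have $|x^*_\nu|\le\nu^{-2}$ on $A_k\cup(L_k+v_k)$, and hence on $D_k$. This gives (d).

*Case 3: $\operatorname{codim}f=\infty$.* Take $\Lambda_\nu$ and $Z_\nu$ from Lemma 5. Proceed as in Case 2, applying Lemma 3 to $A_\nu$ and the closed subspace $Z_\nu+\operatorname{span}\{v_1,\dots,v_{\nu-1}\}$. Now $x^*_\nu$ vanishes on $L_\nu$ and on $L_k+v_k$ for $k<\nu$, and $|x^*_\nu|\le\nu^{-2}$ on $A_\nu\supset A_k$. So (c) and (d) hold again.

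The hypothesis on $E$ was used only in Case 3. ∎

**Corollary 2A.** *Suppose that $f$ is a closed convex function on an arbitrary Banach space. Every sequence of closed convex functions converging pointwise to $f$ also $e$-converges to $f$ if and only if $\operatorname{dom}f$ is generating. If it is not generating, some such sequence $\tau$-converges to $f-1$.*

*Proof.* Combine Corollary 1A with the last assertion of Theorem 2 for $g=f-1$. ∎

**Corollary 2B.** *Suppose that $E$ is infinite-dimensional and is separable or reflexive, that $g$ is closed and convex, and that $x_0\in\operatorname{dom}g$. Then there are closed convex functions $f_\nu\to^\tau g$ with $f_\nu(x)\to+\infty$ for every $x\ne x_0$.*

*Proof.* Take $f=g(x_0)+\psi_{\{x_0\}}$ in Theorem 2. ∎

**Corollary 2C.** *On an infinite-dimensional reflexive space, every closed convex function $f$ is the pointwise limit of closed convex functions that do not $\tau$-converge to $f$.*

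*Proof.* By Corollary 2A we may assume that $\operatorname{dom}f$ is generating. Lemma 1(ii) gives a set $A=\{x\in mB\mid f(x)\le m\}$ with $A-A\supset rB$, $r>0$. Let $\{x^*_\nu\}$ be a weakly null sequence of unit vectors in $E^*$. Each $x^*_\nu$ oscillates by at least $r$ on $A$. After changes of sign, there are $a_\nu\in A$ with $\langle a_\nu,x^*_\nu\rangle\le-r/4$. A subsequence of $\{a_\nu\}$ converges weakly to some $a\in A$. Choose $t>0$ with $m-tr/4<f(a)$. Then $f+tx^*_\nu\to f$, while (2.2) fails at $a$. ∎

## 4. $\tau$-Convergence of Convex Combinations

In this section $f$ and $\{f_\nu\}$ are closed convex functions with $f_\nu\to f$. Let $\mathcal C_\nu$ be the set of finite convex combinations, with positive weights, of the functions $f_k$, $k\ge\nu$. Every sequence $h_\nu\in\mathcal C_\nu$ converges pointwise to $f$, and its terms are closed convex functions for large $\nu$.

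For linear functionals, the next lemma is Mazur's theorem on weakly convergent sequences. The second half of its proof follows the classical Hahn–Banach argument for bounded, pointwise convergent sequences of continuous functions. The first half supplies a uniform lower bound, which the $f_\nu$ themselves need not have.

**Lemma 6.** *Suppose that $E$ is separable and reflexive, $K=rB$, and $\varphi:K\to R$ is weakly continuous with $\varphi\le f$. Then for all $\nu$ and $\epsilon>0$ there is $h\in\mathcal C_\nu$ with $h>\varphi-\epsilon$ on $K$.*

*Proof.* Give $K$ the weak topology, in which it is compact and metrizable. Let $\ell$ be a continuous affine minorant of $f$, and fix $j$. The compact sets $\{x\in K\mid f_k(x)\le\ell(x)-1\}$, $k\ge j$, have empty intersection. So there is a finite set $I$ of indices $k\ge j$ with $\max_{k\in I}(f_k-\ell+1)>0$ on $K$.

By the theorem of Fan, Glicksberg, and Hoffman [13], if finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative. Apply this on $K\cap\bigcap_{k\in I}\operatorname{dom}f_k$; if that set is empty, take any weights. Each $f_k$ is bounded below on $K$. Mixing in a small multiple of the uniform weights therefore gives $p_j\in\mathcal C_j$ with $p_j\ge\ell-2$ on all of $K$.

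Let $W$ be the nonempty convex set of all $w\in C(K)$ such that $w\le h-\varphi$ for some $h\in\mathcal C_\nu$. If the lemma fails, $W$ is disjoint from the open convex set $\{w\mid\min_K w>-\epsilon\}$. The latter set is stable under addition of nonnegative functions, so a separating functional is positive. Hence there is a probability measure $\rho$ on $K$ with $\int w\,d\rho\le-\epsilon$ for all $w\in W$.

For $j\ge\nu$, the function $p_j-\varphi$ is lower semicontinuous and bounded below, so it is the limit of an increasing sequence in $W$. Thus $\int(p_j-\varphi)\,d\rho\le-\epsilon$. These functions are uniformly bounded below and converge pointwise to $f-\varphi\ge0$. This contradicts Fatou's lemma. ∎

**Lemma 7.** *Suppose that $E$ is finite-dimensional, $c=\operatorname{codim}f$, $K$ is compact, and $\varphi:K\to R$ is continuous with $\varphi\le f$. Then for all $\nu$ and $\epsilon>0$ there is $h\in\mathcal C_\nu$, with at most $c+1$ terms, such that $h>\varphi-\epsilon$ on $K$.*

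*Proof.* We use induction on $c$. If $c=0$, Corollary 1A and compactness show that $h=f_k$ will do for large $k$.

Let $c\ge1$. We may assume that $K\ne\varnothing$, that $0\in\operatorname{dom}f$, and that every $f_k(0)$ is finite. Choose $r$ with $K\subset rB$, and put
$$m_k=1+\max\{0,-\min_{rB}f_k\},\qquad u_k=f_k/m_k .$$
Then $u_k\ge-1$ on $rB$.

We use two facts about finite dimension [6, Theorems 7.6 and 7.17]. Every sequence of convex functions has a subsequence whose epigraphs converge to that of a lower semicontinuous convex function, possibly improper. If the limit is proper, the subsequence converges to it pointwise on the interior of its domain.

Let $u$ be such a limit of the $u_k$, and from now on let $k$ run through the subsequence. Since $u(0)$ is finite, $u$ is proper. Since $m_k\ge1$, $\operatorname{dom}u\supset\operatorname{dom}f$.

Suppose that $\operatorname{int}\operatorname{dom}u\ne\varnothing$. This set contains a point outside $\operatorname{dom}f$. At that point $f_k\to+\infty$ while $u_k$ stays bounded, so $m_k\to\infty$. Each sequence $\{f_k(x)\}$ is bounded below, so $u\ge0$ on $\operatorname{int}\operatorname{dom}u$, and then everywhere by convexity. But $\min_{rB}u_k\to-1$, so $u\le-1$ at a cluster point of the minimizers. This is a contradiction.

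Thus $\operatorname{dom}u$ lies in a hyperplane $H$ through $0$, and $u_k\to+\infty$ uniformly on compact sets disjoint from $H$. In $H$, the domain of $f$ has codimension $c-1$. By induction there is $p\in\mathcal C_\nu$, with at most $c$ terms, such that $p>\varphi-\epsilon/2$ on $K\cap H$. The set $T=\{x\in K\mid p(x)\le\varphi(x)-\epsilon/2\}$ is compact and disjoint from $H$.

Choose $s\in(0,1)$ with $s(1+\max_K|\varphi|)<\epsilon/2$. Put $t_k=s/m_k$ and $h=(1-t_k)p+t_kf_k$. Then
$$h-\varphi=(1-t_k)(p-\varphi)+su_k-t_k\varphi .$$
On $K\setminus T$ this exceeds $-\epsilon$. On $T$ it is positive for large $k$, because $p-\varphi$ is bounded below there. ∎

**Theorem 3.** *Suppose that $E$ is separable and reflexive, and that $f$ and $\{f_\nu\}$ are closed convex functions with $f_\nu\to f$. Then there are $h_\nu\in\mathcal C_\nu$ such that $h_\nu\to f$ and $h_\nu\to^\tau f$.*

*If $E$ is finite-dimensional and $c=\operatorname{codim}f$, each $h_\nu$ can be taken with at most $c+1$ terms. For every $f$ on such a space with $c\ge1$, there is a sequence $f_\nu\to f$ for which $c$ terms do not suffice.*

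*Proof.* Write $f=\sup_j\ell_j$ with $\ell_j$ continuous and affine. Apply Lemma 6, or Lemma 7, with $K=\nu B$, $\varphi=\max_{j\le\nu}\ell_j$, and $\epsilon=1/\nu$. The resulting $h_\nu$ satisfy (2.3) for every $\ell_j$. They converge pointwise to $f$, so $h_\nu\to^\tau f$.

For the last assertion, assume that $0\in\operatorname{dom}f$. Identify a complement of $Y=\operatorname{span}\operatorname{dom}f$ with the space of real polynomials $\pi$ of degree less than $c$. Define
$$f_\nu(y+\pi)=f(y)+|2^\nu\pi(\nu)-1|-1,\qquad y\in Y .$$
These are closed convex functions. They converge pointwise to $f$, since $2^\nu|\pi(\nu)|\to\infty$ for $\pi\ne0$.

Let $h_\nu\in\mathcal C_\nu$ use a set $I_\nu$ of at most $c$ indices, and put
$$\pi_\nu(t)=\sum_{j\in I_\nu}2^{-j}\prod_{i\in I_\nu\setminus\{j\}}\frac{t-i}{j-i}.$$
Then $\pi_\nu(j)=2^{-j}$ for $j\in I_\nu$, so $h_\nu(\pi_\nu)=f(0)-1$. Since $|t-i|/|j-i|\le1+|t-j|$, we have for each $t$
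$$|\pi_\nu(t)|\le\sum_{j\ge\nu}2^{-j}(1+|t|+j)^{c-1}\to0 .$$
Thus $\pi_\nu\to0$, and $h_\nu$ does not $\tau$-converge to $f$. ∎

In finite dimension, the case $c=0$ corresponds to [4, Corollary 2C]. Each further dimension missing from the domain costs exactly one more term.

Reflexivity cannot be dropped. If $E$ is not reflexive, write it as $R^2\times E_0$. By Šmulian's criterion, the nonreflexive space $E_0$ contains a decreasing sequence of bounded closed convex sets $G_\nu$ with empty intersection. The sets
$$K_\nu=\{(t,s,sy)\mid0\le t\le1,\ t/\nu\le s\le t,\ y\in G_\nu\}$$
are closed and convex, and $\psi_{K_\nu}\to\psi_{\{0\}}$. Each member of $\mathcal C_\nu$ vanishes at some point $(1,1/\nu,y/\nu)$ with $y\in G_1$, and these points tend to $(1,0,0)$. So no sequence $h_\nu\in\mathcal C_\nu$ even $e$-converges to $\psi_{\{0\}}$.

**Corollary 3A.** *The sequence $\{h_\nu\}$ of Theorem 3 satisfies*
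$$\inf(h_\nu+u)\to\inf(f+u)$$
*for every closed convex function $u$ with bounded domain.*

*Proof.* Pointwise convergence gives $\limsup_\nu\inf(h_\nu+u)\le\inf(f+u)$. Suppose that $h_\mu(x_\mu)+u(x_\mu)\le\gamma<+\infty$ for $\mu\in\mathbf M$. A subsequence of $\{x_\mu\}$ converges weakly to some $x$. By (2.2) and the weak lower semicontinuity of $u$, we get $f(x)+u(x)\le\gamma$. ∎

One sequence serves for all $u$, and no constraint qualification is involved.

## 5. Conjugate Functions, Convex Sets, and Support Functions

On a reflexive space, $f_\nu\to^\tau g$ is equivalent to $\tau$-convergence of $f^*_\nu$ to $g^*$ [2]. Theorem 2 can therefore be used on both sides of the duality.

**Theorem 4.** *Suppose that $E$ is reflexive and that $f_\nu\to^\tau g$, $f_\nu\to f$, and $f^*_\nu\to h$, all these functions being closed and convex. If $\operatorname{dom}g$ and $\operatorname{dom}g^*$ are generating and $\operatorname{codim}f$ and $\operatorname{codim}h$ are finite, then $f=g$ and $h=f^*$.*

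*Proof.* Theorem 2 gives $f=g$ in $E$ and $h=g^*$ in $E^*$. ∎

Closed convex sets $K_\nu$ converge to $L$ in the sense of Mosco when $\psi_{K_\nu}\to^\tau\psi_L$. The relation $\psi_{K_\nu}\to\psi_K$ means that each point of $K$ lies in all but finitely many $K_\nu$, and each other point in only finitely many.

**Theorem 5.** *Suppose that $E$ is separable or reflexive and that $K\ne L$ are closed convex sets. There are closed convex sets $K_\nu$ with $\psi_{K_\nu}\to\psi_K$ and $\psi_{K_\nu}\to^\tau\psi_L$ if and only if $K\subset L$ and either $\operatorname{codim}L>0$ or $\operatorname{codim}K=\infty$.*

*Proof.* Necessity is contained in Theorem 2. For sufficiency, translate so that $0\in K$. Then $f=\psi_K$ and $g=\psi_L$ satisfy (3.1). In each of the three cases in the proof of Theorem 2 we have $\Lambda_\nu=L_\nu\times[0,\nu]$, and $\operatorname{epi}f\cap Q_\nu=A_\nu\times[0,\nu]$. So (3.2) gives $f_\nu=\psi_{D_\nu}$, and we take $K_\nu=D_\nu$. ∎

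**Theorem 6.** *Suppose that $E$ is reflexive, that $K$, $L$, and $\{K_\nu\}$ are closed convex sets, that $K_\nu$ converges to $L$ in the sense of Mosco, and that the support functions satisfy $\psi^*_{K_\nu}\to\psi^*_K$. If the barrier cone $\operatorname{dom}\psi^*_K$ is generating in $E^*$, then $K=L$.*

*Proof.* By [2], the functions $\psi^*_{K_\nu}$ $\tau$-converge to $\psi^*_L$. By Corollary 1A, they $e$-converge to $\psi^*_K$. The two support functions therefore coincide. ∎
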